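# On the number of labelled examples in semi-supervised naive Bayes and tree-augmented classification without identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theory of generative semi-supervised learning assumes that unlabelled data identify the components of a mixture. Naive Bayes and tree-augmented naive Bayes do not satisfy this assumption. We determine how many labels they need with no identifiability, separation or positivity condition. There are $K$ classes and $d$ features with $q$ values each, the model is correct, and the tree $T$ is known and shared by the classes. Let $w(T)$ be the size of the largest subtree in which no feature has more than $q-1$ children. For fixed $K$ and $q$, the worst-case number of labels needed to come within $\epsilon$ of the Bayes error is $w(T)/\epsilon^2$, up to a factor of order $\log(d/\epsilon)$. Polynomially many unlabelled examples suffice, although our procedure for general trees is not computationally efficient. For binary features, $w(T)$ is the depth of the tree, whereas supervised learning needs $\Omega(d)$ labels on every tree.

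For naive Bayes, we give an algorithm whose running time and unlabelled sample size are polynomial in all the parameters, including $K$. It learns the joint distribution from $O\big((K\log d+K^2(K+q))/\epsilon^2\big)$ labels, which is optimal up to an absolute constant when $\log d\ge K(K+q)$.

**Keywords:** Semi-supervised learning, probability of error, label complexity, Bayesian network classifiers, non-identifiable mixtures.

## 1 Introduction

The best-known explanation of why unlabelled data help a classifier is due to Castelli and Cover [1] [2]. Unlabelled examples reveal the components of a mixture, and labelled examples only have to name them. Ortigosa-Hernández, Inza and Lozano [3] developed this argument for $K$ classes, where the labels choose one of $K!$ permutations.

Much of the practice of generative semi-supervised learning (SSL) lies outside this argument. Its standard models are naive Bayes [4] and tree-augmented naive Bayes [5] [6] with discrete features. For these models, one marginal distribution can come from a continuum of mixtures with different Bayes classifiers, so there is no permutation to learn. The authors of [3] point out that discrete models are generally not identifiable. They also ask how the number of labels depends on the dimension and complexity of the feature space, which finite unlabelled sample can replace the infinite one, and which procedures can actually be run.

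We address these questions for both models. The priors and probability tables are arbitrary, and may contain zeros or very small entries, as happens with text. We assume that the model is correct and the tree is known. The contributions are the following:

- **The number of labels for every tree.** We define a combinatorial parameter $w(T)$. For fixed $K$ and $q$, order $w(T)/\epsilon^2$ labels are necessary even if the marginal is known (Theorem 2). With a further logarithmic factor they are sufficient, given polynomially many unlabelled examples and unrestricted computation (Theorem 4). For example, at a small constant accuracy a complete binary tree needs $O(\log^2 d)$ labels with binary features, but $\Omega(d)$ labels with ternary ones.
- **A polynomial-time algorithm for every naive Bayes model** (Theorem 3). Its number of labels is logarithmic in $d$ and polynomial in $K$ and $q$. It attains the minimax probability of error, up to an absolute constant in the excess, when $\log d\ge K(K+q)$.
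- **A substitute for identifiability** (Lemma 7). A sufficiently accurate marginal reduces the possible joint distributions to a list whose logarithmic size is governed by $w(T)$. This list plays the role of the $K!$ permutations.

Section 2 fixes the framework and Section 3 reviews earlier work. Section 4 proves the lower bounds. Sections 5 and 6 treat naive Bayes and general trees, respectively. Section 7 discusses limitations and open problems, and Section 8 summarises the results.

## 2 General notation and framework

### 2.1 Framework

Let $K,q\ge2$. An instance is a vector $x\in\{0,\dots,q-1\}^d$. The features $1,\dots,d$ and a dummy root $0$, with constant value $x_0=0$, form a known rooted tree $T$. The parent of $t$ is $\mathrm{pa}(t)$. A *tree law* is a distribution of the form

$$f_i(x)=\prod_{t=1}^d p_{it}(x_t\mid x_{\mathrm{pa}(t)}).$$

A *model* is a joint distribution $g(x,i)=\eta_if_i(x)$, where $f_1,\dots,f_K$ are tree laws and $\eta$ is any probability vector. Its marginal is $f=\sum_i\eta_if_i$. Naive Bayes is the case in which every feature is a child of the root. A naive Bayes model is a model for every tree.

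The learner receives independent samples: a set $\mathcal L$ of $l\ge1$ examples from $g$ and a set $\mathcal U$ of $u$ examples from $f$. The value $u=\infty$ means that $f$ is given. As in [3], $P_e(l,u)$ is the probability of misclassifying a new instance and $e_B$ is the Bayes error. We study

$$\mathcal E_T(l,u)=\inf_{\text{learners}}\ \sup_{g}\ \big(P_e(l,u)-e_B\big).$$

Throughout, $C$ and $c_0$ denote positive absolute constants. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix.

We use two standard facts. First, the Bayes decision rule of an estimate $\hat g$ has error at most

$$e_B+\|\hat g-g\|_1. \tag{1}$$

Second, given $n$ examples from any distribution $P$ and candidates $Q_1,\dots,Q_N$, the minimum distance estimate [7, Chapter 6] selects a candidate $\hat Q$ with

$$E\|\hat Q-P\|_1\le3\min_j\|Q_j-P\|_1+C\sqrt{\log(2N)/n}. \tag{2}$$

### 2.2 Lack of identifiability

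Call a connected set of features *thin* if each of its members has at most $q-1$ children in the set. Let $w(v)$ be the largest size of a thin set whose top node is the feature $v$. Thus $w(v)$ is one plus the sum of the $q-1$ largest values $w(c)$ over the children $c$ of $v$, or of all of them if there are fewer. Define

$$w=w(T)=\max_v w(v).$$

| Tree | $w(T)$ |
|---|---|
| Naive Bayes | $1$ |
| One feature is the parent of all the others | $\min(q,d)$ |
| Chain | $d$ |
| Any tree, $q=2$ | its depth |
| Complete $b$-ary tree, $b\ge q-1\ge2$ | of order $d^{\log(q-1)/\log b}$ |

Table 1: Values of $w(T)$.

Thin sets are an obstacle to SSL because they give a set of instances on which the model imposes no constraint.

**Lemma 1. (Unconstrained instances)** *There are $w$ distinct instances such that every distribution on them is a tree law.*

*Proof.* Let $S$ be a thin set of size $w$ with top node $r$. Give the children in $S$ of each node distinct numbers from $\{1,\dots,q-1\}$. For $v\in S$, define an instance $x^v$ as follows. Each strict ancestor of $v$ in $S$ takes the number of its child that leads to $v$, and all other features are $0$. Following these pointers from $r$ until a $0$ is read recovers $v$, so the instances are distinct.

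Let $\pi$ be a distribution on $S$, and let $\bar\pi(t)$ be the mass of $t$ and its descendants. Set a feature to $0$ unless it is $r$, or it belongs to $S$ and its parent points to it. In those two cases, let the feature $t$ take the value $0$ with probability $\pi(t)/\bar\pi(t)$, and point to its child $c$ with probability $\bar\pi(c)/\bar\pi(t)$. Rows with $\bar\pi(t)=0$ are arbitrary. The product of these tables telescopes and gives $x^v$ probability $\pi(v)$. □

Theorem 4 will show that, for fixed $K$ and $q$, no other form of non-identifiability costs more than a logarithmic factor beyond this one.

### 2.3 Probability of error in the absence of unlabelled examples

The following routine bound is the supervised baseline.

**Theorem 1. (Probability of error with no unlabelled data)** *For every tree,*

$$\mathcal E_T(l,0)\ge\frac1{70}-\frac18\sqrt{\frac ld}.$$

*Proof.* Use two equiprobable classes with independent binary features. The first class is uniform. In the second, $x_t=1$ with probability $(1+\alpha\sigma_t)/2$, where $\alpha^2=1/(4d)$ and the $\sigma_t$ are independent random signs. The Hellinger affinity of the classes is at most $(1-\alpha^2/8)^d\le e^{-1/32}$. Hence $e_B\le e^{-1/32}/2\le1/2-1/70$.

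Given $\mathcal L$, the signs remain independent. Let $s_t$ be their posterior means. Pinsker's inequality gives $Es_t^2\le2I(\sigma_t;\mathcal L)\le2l\alpha^2$. The predictive law of the second class is a product law whose Kullback–Leibler divergence from the uniform law is at most $\alpha^2\sum_ts_t^2$. This has expectation at most $l/(8d)$. By Pinsker's inequality again, every learner has average error at least $\frac12-\frac12\sqrt{l/(16d)}$. □

## 3 Literature review

Earlier work can be grouped by what the unlabelled sample is expected to deliver.

| Goal | Ref. | Main assumption | Outcome |
|---|---|---|---|
| Components | [1] [2] [3] [8] | Identifiability, or an estimated mixture with a positive gap | Labels select a permutation |
| Components | [9] [10] [11] | Generic, separated or full-rank parameters | Identification of discrete mixtures |
| Marginal | [12] [13] | Mixture of product laws | Polynomial time for fixed $K$ |
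| Short list | [14] | Gaussian component with identity covariance | List size independent of $d$ |

Table 2: The closest theoretical results.

### 3.1 Identifiable models

**Castelli and Cover [1] [2]; Ortigosa-Hernández et al. [3].** The components are assumed to be recoverable or known. The number of features therefore does not enter the number of labels explicitly.

**Dan et al. [8].** The permutation is learnt for an estimated mixture, which need not be the true one. The bound on the excess error contains the distance between the two mixing measures. In our setting this distance need not vanish, even when $u=\infty$.

**Allman et al. [9]; Gordon et al. [10]; Anandkumar et al. [11].** These works identify mixtures of product laws or graphical models under genericity, separation or rank conditions. Our bounds are uniform over all tables, including those for which such conditions fail.

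### 3.2 Non-identifiable models

**Feldman et al. [12]; Chen and Moitra [13].** At fixed accuracy, the marginal of a mixture of $K$ binary product laws can be learnt in time whose dependence on $d$ is $d^{O(K^3)}$ [12], later improved to $d^{O(K^2)}$ [13]. The second work also gives superpolynomial statistical-query lower bounds for growing $K$. Our starting point is an idea from [12]: the off-diagonal second moments have low rank, so a few features control the others. That algorithm guesses those features and their parameters. Section 5 avoids this search by using labels.

**Chen et al. [14].** The identity-covariance Gaussians contained with a given weight in an arbitrary distribution can be covered by a short list, from which a few trusted examples select. The analogous statement is false for unrestricted product laws. Let the features be independent under $f$, each equal to $1$ with probability $1/d$ and to $0$ otherwise, with $d\ge2$. Conditioning any set of them to be $0$ gives a product law bounded by $4f$, and $2^{\Omega(d)}$ of these laws are at constant distance from one another. Our proofs must therefore use the fact that the whole mixture has only $K$ components. The general strategy of building a cover from unlabelled data appears in Balcan and Blum [15].

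### 3.3 Supervised models

**Ng and Jordan [16].** Supervised naive Bayes can learn from $O(\log d)$ examples when its parameters are bounded away from $0$ and $1$ and most instances lie far from the decision boundary. By Theorem 1, such a bound cannot hold without a separation condition. Theorem 3 shows that unlabelled data remove the need for either condition.

## 4 Minimum number of labelled examples

**Theorem 2. (Lower bound of the error)** *Let $d\ge\max(K,8)$. For every tree and every $u\le\infty$,*

$$\mathcal E_T(l,u)\ge c_0\min\Big\{1,\sqrt{\frac{w(T)+K\log d}{l}}\Big\}.$$

*Proof.* We give one family of models for each term. Within a family the marginal is fixed, so unlabelled data carry no information. For $\epsilon\le1/4$, the Kullback–Leibler divergence between the Bernoulli laws with means $1/2\pm\epsilon$ is at most $22\epsilon^2$.

- **The term $w$.** Let $f$ be uniform on the instances of Lemma 1. At $x^v$, give two classes the posterior probabilities $1/2\pm\epsilon\sigma_v$, with independent random signs $\sigma_v$. By Lemma 1 this is a model. Take $\epsilon=\min\{1/4,\sqrt{w/(44l)}\}$. Changing one sign changes the law of $\mathcal L$ by at most $22\epsilon^2l/w\le1/2$ in divergence, and hence by at most $1/2$ in total variation. At each instance, the learner therefore disagrees with the Bayes rule with average probability at least $1/4$. A disagreement costs at least $2\epsilon$, so the excess error is at least $\epsilon/2$.

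- **The term $K\log d$.** Form $G=\lfloor K/2\rfloor$ pairs of equiprobable classes. The first $\lceil\log_2G\rceil$ features spell out the index $s$ of the pair. The other $d'\ge d/2\ge4$ features are independent bits. They are fair, except for one feature $j_s$, whose mean is $1/2+\epsilon$ in one class of the pair and $1/2-\epsilon$ in the other. Choose the $j_s$ independently and uniformly, and take $\epsilon=\min\{1/4,\sqrt{G\log d'/(44l)}\}$.

  Changing $j_s$ changes the law of $\mathcal L$ by at most $11\epsilon^2l/G\le\frac14\log d'$ in divergence. By Fano's inequality, every estimate of $j_s$ is wrong with probability at least $1/4$. Apply this to the index whose Bayes rule is closest to the learnt classifier on pair $s$. Two different Bayes rules disagree on half of the instances of the pair. A wrong index therefore implies a conditional excess error of at least $2\epsilon/4$. Averaging over the pairs gives at least $\epsilon/8$.

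The larger of the two bounds proves the theorem. □

## 5 Semi-supervised learning in naive Bayes problems

In this section, $p_{it}\in\mathbb R^q$ is the law of feature $t$ in class $i$, and $\phi_t(x)\in\{0,1\}^q$ is the indicator vector of $x_t$. Let $U_t$ be the $q\times K$ matrix with columns $\sqrt{\eta_i}\,p_{it}$. Then $\|U_t\|_F\le1$. A set used as a subscript denotes stacking. For an interval $I$ of features starting at $s$, conditional independence gives

$$M_I:=E\big[\phi_I\,\phi_{\{1,\dots,s-1\}}^{\top}\big]=U_I\,U_{\{1,\dots,s-1\}}^{\top}. \tag{3}$$

This matrix has rank at most $K$ and can be estimated without labels. If the rows of $U_I$ lie in the span of the earlier rows, then the column space of $M_I$ contains the parameters of every class on $I$. That span can grow only $K$ times. We therefore treat the places where it grows as unknown change points.

### 5.1 The learning strategy

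Let $\mathbf e$ be the vector with all entries $1/q$. Let $\mathrm{cen}$ be the orthogonal projection that subtracts from each block of $q$ coordinates its mean.

**Algorithm 1. Procedure for naive Bayes problems**

LEARNING TASK:

- **Stage 1.** For each interval $I$, compute the empirical version $\hat M_I$ of (3) from $\mathcal U$. Let $V_I$ be the span of its $K$ leading left singular vectors, using all of them if there are fewer, and let $V_I=\{0\}$ if $I$ starts at $1$. Define
$$\mathcal M_I=\{\mathbf e+\mathrm{cen}(z):z\in V_I\}\cap\{p\ge0\}.$$
If $|I|=1$, let $\mathcal M_I$ be the whole probability simplex instead.
- **Stage 2.** Choose a partition of $\{1,\dots,d\}$ into at most $6K+1$ intervals, and vectors $\hat p_{iI}\in\mathcal M_I$ for every class and interval. Choose them so that $\sum_{(x,i)\in\mathcal L}\sum_t\log\hat p_{it}(x_t)$ is within $1$ of its maximum. Let $\hat\eta$ be the class frequencies in $\mathcal L$, and let $\hat g$ be the resulting model.

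CLASSIFICATION TASK:

- **Stage 3.** Apply the Bayes decision rule of $\hat g$.

### 5.2 Computational complexity

Stage 1 consists of $O(d^2)$ singular value decompositions. In Stage 2 the objective is additive over classes and intervals. Each of the $O(Kd^2)$ possible terms is a concave maximisation over a polytope containing $\mathbf e$, and is needed only to accuracy $1/(K(6K+1))$. Mixing a maximiser with an inverse-polynomial proportion of $\mathbf e$ loses less than half of this accuracy. We may thus keep all entries inverse-polynomially large and use the ellipsoid method. The best partition is then found by the usual dynamic programme for segmentation. The total time is polynomial in $K,q,d,l$ and $u$. The proof of Lemma 2 leaves room for an inverse-polynomial numerical error in Stage 1.

### 5.3 Probability of error

The first lemma shows that the search space contains a close approximation of the truth, whatever the conditioning of the matrices. Its determinant potential is the one used to bound the number of updates in linear bandits [17].

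**Lemma 2. (Few change points)** *Let $u\ge(8qdl)^{13}$ and $\beta=1/(2dl)$. With probability at least $1-1/l$, there is a partition into at most $6K+1$ intervals with the following property. For each of its intervals $I$ and each class with $\eta_i\ge l^{-2}$, some $\tilde p\in\mathcal M_I$ satisfies $\tilde p\ge(1-\beta)p_{iI}$ entrywise.*

*Proof.* Put $\tau=1/(8qd^{3/2}l^2)$. The full vector $\phi$ has $\|\phi\|^2=d$, so its empirical second moment matrix has expected squared Frobenius error at most $d^2/u\le\tau^6/l$. Hence, with probability at least $1-1/l$, we have $\|\hat M_I-M_I\|\le\tau^3$ for all $I$. Let $\Pi$ be the projection onto $V_I$. Since $M_I$ has rank at most $K$, the $(K+1)$-th singular value of $\hat M_I$ is at most $\tau^3$. Thus

$$\|(\mathrm{Id}-\Pi)M_I\|\le2\tau^3. \tag{4}$$

Start with the $K\times K$ matrix $G=\tau^4\mathrm{Id}$ and scan $t=1,\dots,d$. If $\|U_tG^{-1/2}\|_F^2>\tau^{-2}$, mark $t$ and replace $G$ by $G+U_t^\top U_t$. Each update multiplies $\det G$ by at least $1+\|U_tG^{-1/2}\|_F^2>\tau^{-2}$. The total growth of the determinant is at most $(1+d\tau^{-4})^K\le\tau^{-6K}$. At most $3K$ features are therefore marked. The marked singletons and the maximal unmarked intervals form the required partition.

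For singletons there is nothing to prove. On an unmarked interval $I$, the matrix $G$ is constant and equals $\tau^4\mathrm{Id}+B^\top B$, where $B$ stacks the matrices marked before $I$. We have

$$U_I=(U_IB^\top)(BG^{-1})+\tau^4U_IG^{-1}.$$

The columns of $U_IB^\top$ are columns of $M_I$. Moreover,

$$\|G^{-1/2}\|\le\tau^{-2},\qquad\|BG^{-1}\|\le\tau^{-2},\qquad\|U_IG^{-1/2}\|\le\sqrt d/\tau.$$

By (4), $\|(\mathrm{Id}-\Pi)U_I\|\le2\tau+\sqrt d\,\tau\le3\sqrt d\,\tau$. If $\eta_i\ge l^{-2}$, it follows that $\|\Pi p_{iI}-p_{iI}\|\le3\sqrt d\,\tau l\le\beta/q$. Hence

$$\tilde p:=\mathbf e+(1-\beta)\,\mathrm{cen}(\Pi p_{iI})=(1-\beta)p_{iI}+\beta\mathbf e+(1-\beta)\,\mathrm{cen}(\Pi p_{iI}-p_{iI})$$

is at least $(1-\beta)p_{iI}$ entrywise. In particular, it belongs to $\mathcal M_I$. □

We next need a likelihood bound that depends neither on the number of observations nor on their smallest probability. We combine the midpoint device for convex models [18] with the volume argument used for universal portfolios [19].

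Let $Z_1,\dots,Z_N$ be independent and finitely valued, with laws $p^*=(p^*_j)$. For sequences of laws $p$ and $p'$, put

$$h^2(p,p')=\sum_j\big\|\sqrt{p_j}-\sqrt{p'_j}\big\|^2,\qquad F(p)=\sum_j\log\frac{p_j(Z_j)}{p^*_j(Z_j)}.$$

Then $h$ is a metric, $h^2$ is jointly convex, and $F$ is concave.

**Lemma 3. (Likelihood on a convex set)** *Let $\mathcal M$ be a compact convex set of such sequences, of affine dimension at most $D$. If $R\ge25D+31$, then*

$$P\big(\exists p\in\mathcal M:\ F(p)\ge-2,\ h^2(p,p^*)\ge16R\big)\le2e^{-R/10}.$$

*Proof.* Let $\mathcal C$ be the convex hull of $p^*$ and the midpoints $(p+p^*)/2$ with $p\in\mathcal M$. Put $\mathcal B=\{p\in\mathcal C:h^2(p,p^*)\le R\}$. This is a compact convex set of dimension at most $D+1$. Let $\nu$ be the uniform distribution on it.

For every $p$, the formula for the Hellinger affinity gives $Ee^{F(p)/2}\le e^{-h^2(p,p^*)/2}$. On $\mathcal C$ we have $p\ge p^*/2$, so $(p^*-p)^2/p\le6(\sqrt{p^*}-\sqrt p)^2$ entrywise. This gives $Ee^{-F(p)}\le e^{6h^2(p,p^*)}$. By Markov's inequality, with probability at least $1-2e^{-R/10}$,

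$$\int e^{(F(p)+h^2(p,p^*))/2}d\nu(p)\le e^{R/10},\qquad\int e^{-F}d\nu\le e^{7R}. \tag{5}$$

Suppose that (5) holds and that $p$ is as in the statement. For $a,b\ge0$ we have $|\sqrt{(a+b)/2}-\sqrt b|\ge|\sqrt a-\sqrt b|/4$. The midpoint of $p$ and $p^*$ is therefore at squared distance at least $R$ from $p^*$. On the segment from $p^*$ to that midpoint there is a point $p^\circ\in\mathcal B$ with $h^2(p^\circ,p^*)=R$. By concavity, $F(p^\circ)\ge-2$.

For $p'\in\mathcal B$, let $p''=0.99p^\circ+0.01p'\in\mathcal B$. Then $F(p'')\ge-2+0.01F(p')$. Also $h^2(p'',p^\circ)\le0.01h^2(p',p^\circ)\le0.04R$, so $h^2(p'',p^*)\ge0.64R$. The map $p'\mapsto p''$ multiplies volume by at least $100^{-D-1}$. Restricting the first integral in (5) to its image gives

$$e^{R/10}\ge100^{-D-1}e^{-1+0.32R}\int e^{F/200}d\nu\ge100^{-D-1}e^{-1+0.32R-7R/200}.$$

The last step uses Jensen's inequality and the second part of (5). Thus $0.185R\le1+(D+1)\log100$, which contradicts $R\ge25D+31$. □

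**Theorem 3. (Probability of error for naive Bayes)** *Let $u\ge(8qdl)^{13}$. For every naive Bayes model, Algorithm 1 satisfies*

$$P_e(l,u)-e_B\le E\|\hat g-g\|_1\le C\sqrt{\frac{K\log d+K^2(K+q)}{l}}.$$

*Proof.* The first inequality is (1). For the second we may assume $l\ge K$. Let $A$ be the event that the conclusion of Lemma 2 holds and that no class with $\eta_i<l^{-2}$ occurs in $\mathcal L$. Then $P(A^c)\le(K+1)/l$.

Condition on $\mathcal U$ and on the labels in $\mathcal L$, and suppose that $A$ holds. The $dl$ feature values in $\mathcal L$ are now independent. By Lemma 2, the search space contains a point whose likelihood is at least $(1-\beta)^{dl}\ge1/2$ times the true likelihood. Therefore $F(\hat p)\ge-2$.

There are at most $d^{6K}$ partitions. Each defines a compact convex set of dimension at most $D=K(6K+1)(K+q)$. Lemma 3 gives

$$P\big(h^2(\hat p,p^*)\ge16R\big)\le2d^{6K}e^{-R/10}\qquad(R\ge25D+31).$$

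Integrating this tail bounds the conditional expectation of $h^2(\hat p,p^*)$ by $C(D+K\log d)$.

Squared Hellinger distance is subadditive over products, and $\|f_i-\hat f_i\|_1\le2\|\sqrt{f_i}-\sqrt{\hat f_i}\|$. By the Cauchy–Schwarz inequality,

$$\|\hat g-g\|_1\le\|\hat\eta-\eta\|_1+\sum_i\hat\eta_i\|\hat f_i-f_i\|_1\le\|\hat\eta-\eta\|_1+2\sqrt{h^2(\hat p,p^*)/l}.$$

Finally, $E\|\hat\eta-\eta\|_1\le\sqrt{K/l}$, and $A^c$ contributes at most $2(K+1)/l$. □

**Corollary 1.** *For naive Bayes with $\log d\ge K(K+q)$ and $(8qdl)^{13}\le u\le\infty$, the quantity $\mathcal E_T(l,u)$ is within absolute constant factors of $\min\{1,\sqrt{K\log d/l}\}$. This rate is attained in polynomial time.*

*Proof.* Combine Theorems 2 and 3, using only $(8qdl)^{13}$ unlabelled examples. □

## 6 Semi-supervised learning in tree-augmented problems

Given the class and the value of a node, the subtrees of its children are independent. A rank argument can therefore be applied at each node, leaving $O(Kq)$ exceptional children. Repeating it would only bound the exceptions by a subtree with that many children per node, which can be polynomially larger than $w(T)$. To reach $q-1$ children, we add a second rank argument that compares distant parts of the tree.

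Let $T_v$ consist of $v$ and its descendants, and put $D_v=T_v\setminus\{v\}$. Nodes are *incomparable* if none is an ancestor of another. From now on, $\phi_t(x)\in\{0,1\}^{q^2}$ is the indicator vector of the pair $(x_{\mathrm{pa}(t)},x_t)$. The vector of pairwise marginals of a tree law $P$ is $m(P)=E_P\,\phi_{\{1,\dots,d\}}$.

Let $P$ and $Q$ be tree laws with tables $p$ and $p'$. Coupling them from the root downwards gives

$$\|P-Q\|_1\le\sum_{t,a}P(x_{\mathrm{pa}(t)}=a)\,\|p_t(\cdot|a)-p'_t(\cdot|a)\|_1\le2\|m(P)-m(Q)\|_1. \tag{6}$$

Throughout Sections 6.1 and 6.2, fix

$$0<\gamma\le\frac1{16Kq^2d^2},\qquad\delta=\gamma^{11K}, \tag{7}$$

and two models $g$ and $g'$ whose marginals satisfy $\|f-f'\|_1\le\delta$. Expectations under $f_i$ and $f'_k$ are written $E_i$ and $E'_k$. Conditional laws of descendants are defined through the tables, even when the conditioning event has probability zero.

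### 6.1 What the marginal determines

**Lemma 4. (Exceptional children)** *Each node $v$ has a set $J_v$ of at most $2Kq$ children with the following property. Let $R_v$ be the union of the sets $T_c$ over its other children. If $\eta_i\ge\gamma$, then $E_i\phi_{R_v}$ is within $\gamma$ of the span of the at most $Kq$ vectors $E'_k[\phi_{R_v}\mid x_v=a]$.*

*Proof.* Fix a value $a$ of $x_v$. Let $U$ be the matrix with columns

$$\sqrt{\eta_if_i(x_v=a)}\;E_i[\phi_{D_v}\mid x_v=a],\qquad i=1,\dots,K,$$

and define $U'$ likewise. The matrix $\Delta=UU^\top-U'U'^\top$ has rank at most $2K$. Divide it into blocks indexed by the children of $v$. By conditional independence, its off-diagonal blocks are those of

$$\sum_{x:\,x_v=a}\big(f(x)-f'(x)\big)\,\phi_{D_v}(x)\phi_{D_v}(x)^\top,$$

whose Frobenius norm is at most $d\delta$. The block-diagonal part of $\Delta$ is thus within $d\delta$ of a matrix of rank at most $2K$. Hence at most $2K$ of its blocks have norm greater than $d\delta$. Put the corresponding children in $J_v$, and do this for every $a$.

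The restriction of $\Delta$ to $R_v$ has norm at most $2d\delta$. Restrict $U$ and $U'$ to the same rows. A unit vector $z$ orthogonal to the columns of $U'$ then satisfies $\|U^\top z\|^2\le2d\delta$. Consequently, $f_i(x_v=a)E_i[\phi_{R_v}\mid x_v=a]$ is within $\sqrt{2d\delta/\gamma}$ of the stated span. Sum over $a$ and use $q\sqrt{2d\delta/\gamma}\le\gamma$. □

Now fix a class $i$ with $\eta_i\ge\gamma$, and write $P=f_i$. For a feature $v$, call the pair $(v,a)$ *unexplained* if $E_i[\phi_{D_v}\mid x_v=a]$ is at distance greater than $\gamma$ from the span of the vectors $E'_k[\phi_{D_v}\mid x_v=a]$, $k=1,\dots,K$.

Let $N_v(x)$ be the largest number of incomparable features $t\in T_v$ for which $(t,x_t)$ is unexplained. For incomparable nodes $v_1,v_2,\dots$ in $T_v$, we have $N_v\ge\sum_jN_{v_j}$.

**Lemma 5. (Unexplained pairs rarely occur together)** $P(N_0>K)<\gamma^{7K}$.

*Proof.* Take unexplained pairs $(v_j,a_j)$ for $j=1,\dots,K+1$, with incomparable features. Let $A$ be the event that $x_{v_j}=a_j$ for all $j$. For each $j$ there is a unit vector $z_j$ such that $\psi_j=\langle z_j,\phi_{D_{v_j}}\rangle$ satisfies

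$$E'_k[\psi_j\mid x_{v_j}=a_j]=0\ \text{ for all }k,\qquad E_i[\psi_j\mid x_{v_j}=a_j]>\gamma.$$

Also $|\psi_j|\le\sqrt d$. Put $y_{jk}=E_k[\psi_j\mid x_{v_j}=a_j]$ and

$$\Gamma_{jj'}=\sum_{k=1}^K\eta_kf_k(A)\,y_{jk}\,y_{j'k}.$$

Given the class and $A$, the $\psi_j$ are independent in both models. For $j\ne j'$, the expectation of $\mathbb 1_A\psi_j\psi_{j'}$ is therefore $\Gamma_{jj'}$ under $f$ and $0$ under $f'$. Thus $|\Gamma_{jj'}|\le d\delta$. Every diagonal entry is at least $\gamma^3P(A)$.

The matrix $\Gamma$ has order $K+1$ and rank at most $K$, so it is not strictly diagonally dominant. Hence $P(A)\le Kd\delta\gamma^{-3}$. There are at most $(dq)^{K+1}$ choices of the pairs. By (7), a union bound gives $P(N_0>K)<\gamma^{10K-5}\le\gamma^{7K}$. □

### 6.2 The size of the unexplained part

Call a node $v$ *active* if $P(N_v\ge1)\ge\gamma$. Ancestors of active nodes are active. Lemma 5 limits the unexplained pairs within one instance, but different instances may use different parts of the tree. The next lemma bounds their total extent. The idea is that, away from a few paths, a feature must reserve one of its $q$ values for switching its subtree off.

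**Lemma 6. (Number of active features)** *At most $3qK^3w$ features are active.*

*Proof.* For an active node $v$, let $\rho(v)$ be the largest $j\in\{1,\dots,K\}$ such that $P(N_v\ge j)\ge\gamma^{2j-1}$. Assign each active child $c$ of $v$ to a value $a$ for which

$$P\big(x_v=a,\ N_c\ge\rho(c)\big)\ge\gamma^{2\rho(c)-1}/q. \tag{8}$$

The children assigned to one value form a *group*.

**Step 1: each group satisfies $\sum_c\rho(c)\le\rho(v)$.** For a group of one child, this follows from $N_v\ge N_c$. Now take $n\ge2$ children from a group, with $\sum_c\rho(c)=j$. Their subtrees are independent given $x_v=a$. By (8) and $\gamma\le q^{-2}$,

$$P(N_v\ge j)\ge\gamma^{2j-n}q^{-n}\ge\gamma^{2j-1}.$$

If the sum over the whole group exceeded $K$, some subset would have $K<j\le2K$, contradicting Lemma 5. The sum is therefore at most $K$, and the claim follows from the definition of $\rho(v)$.

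**Step 2: the features with $q$ non-empty groups lie on at most $K$ paths.** Call these features *full*. If $v$ is full, then by (8) each value $a$ has an integer $j\in\{1,\dots,K\}$ with $P(N_v\ge j\mid x_v=a)\ge\gamma^{2j}$.

Suppose that $K+1$ full features are incomparable, and condition on their values. Their subtrees become independent. Some subset of the corresponding integers $j$ has a sum in $(K,2K]$. Hence $N_0>K$ has conditional probability at least $\gamma^{4K}$, whatever the values are. This contradicts Lemma 5.

Let the *spine* consist of the root, the full features and their ancestors. It has at most $K$ leaves, so it is a union of at most $K$ paths from the root. A *tooth* is an active child of a spine node that is not itself in the spine. Every active feature lies in the spine or in the subtree of a tooth.

**Step 3: if $v$ is active and outside the spine, then $T_v$ contains at most $\rho(v)w(v)$ active features.** We argue by induction from the leaves. The feature $v$ has at most $q-1$ non-empty groups. By Step 1, its active children satisfy $\rho(c)\le\rho(v)$ and $\sum_c\rho(c)\le(q-1)\rho(v)$. Hence $\sum_c\rho(c)w(c)$ is at most $\rho(v)$ times the sum of the $q-1$ largest values $w(c)$. The number of active features in $T_v$ is therefore at most

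$$1+\rho(v)\big(w(v)-1\big)\le\rho(v)w(v).$$

**Step 4: counting along the spine.** The root has only one value, so the subtrees of its teeth contain at most $Kw$ active features. Consider now the features on one path of the spine.

- **When $q\ge3$.** At each feature of the path that has teeth, choose a tooth $c$ with the largest $w(c)$. By Steps 1 and 3, all the teeth of that feature together contribute at most $qKw(c)$. The features of the path, together with largest thin sets topped by the chosen teeth, form a thin set because $q-1\ge2$. So the path and its teeth contribute at most $qKw$.

- **When $q=2$.** We claim that at most $2K$ features of the path have teeth. Suppose that $v_1,\dots,v_{2K+1}$, in this order, have teeth $c_1,\dots,c_{2K+1}$. Choose events $A_j=\{x_{v_j}=a_j\}$ with $P(A_j,\ N_{c_j}\ge1)\ge\gamma/2$. Call two indices *linked* if the intersection of their events has probability at least $\gamma^2/16$.

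  Among any three indices $r<s<t$, two are linked. Indeed, if $s$ is linked to neither of the others, then $A_r\cap A_s^c$ and $A_t\cap A_s^c$ each have probability at least $\gamma/4$. The event $A_s^c$ fixes the binary feature $v_s$, so it makes $A_r$ and $A_t$ independent. Thus $r$ and $t$ are linked.

  Give each index the length of the longest increasing sequence that ends there and has consecutive terms linked. Indices with equal lengths are not linked, so each length occurs at most twice. Some such sequence therefore has $K+1$ terms. By the Markov property, its events occur together with probability at least $(\gamma^2/16)^K$. Given these events, the subtrees of the corresponding teeth are independent, and the teeth are incomparable. Hence
  $$P(N_0>K)\ge(\gamma^2/16)^K(\gamma/2)^{K+1}\ge\gamma^{7K},$$
  which contradicts Lemma 5 and proves the claim. The path has at most $w$ features, and the teeth of each one contribute at most $2Kw$. So the path and its teeth contribute at most $w+4K^2w$.

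Adding the contributions of the root and of at most $K$ paths gives at most $3qK^3w$ in both cases. □

### 6.3 Probability of error

**Lemma 7. (Identifiability up to a list)** *Let $\gamma$ and $\delta$ satisfy (7). Every model $g'$ determines a list $\mathcal H(g')$ of models with*

$$\log|\mathcal H(g')|\le CK^6q^4\,w\log(1/\gamma),$$

*such that every model $g$ with $\|f-f'\|_1\le\delta$ is within $15Kqd^2\gamma$, in $L_1$ distance, of a member of the list.*

*Proof.* Fix such a model $g$ and a class with $\eta_i\ge\gamma$. Declare the root *open*. Recursively, declare a child of an open node $v$ open if it belongs to $J_v$ and is active. By Lemma 6, there are at most $n=4qK^3w$ open nodes. The features are partitioned into pieces of three kinds:

1. The sets $R_v$ with $v$ open. By Lemma 4, the corresponding part of $m(f_i)$ is within $\gamma$ of a space of dimension at most $Kq$.
2. The single features $c\in J_v$ with $v$ open. Each has $q^2$ coordinates, which we leave free.
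3. The sets $D_c$ with $c\in J_v$ inactive and $v$ open. The pair $(c,x_c)$ is unexplained with probability less than $\gamma$, and $\|\phi_{D_c}\|\le\sqrt d$. So $E_i\phi_{D_c}$ is within $\gamma+\gamma\sqrt d$ of the span of the $Kq$ vectors $E'_k[\phi_{D_c}\mid x_c=a]$.

There are at most $d$ non-empty pieces, and they use disjoint coordinates. Hence $m(f_i)$ is within $2d\gamma$ of the direct sum $W$ of these spaces, and

$$\dim W\le n\big(Kq+2Kq(q^2+Kq)\big)\le20K^5q^4w.$$

The space $W$ is determined by $g'$, by the features of the second kind, and by which of those are open. For a given $g'$ there are therefore at most $(2d+1)^{2Kqn}$ possible spaces.

In each possible space, take a $\gamma$-net of the ball of radius $\sqrt d$, of size at most $(3\sqrt d/\gamma)^{\dim W}$. For each net point, keep one tree law whose vector $m$ is within $3d\gamma$ of it, if there is one. Keep the uniform law as well. This collection depends only on $g'$. It contains a law $Q$ with $\|m(Q)-m(f_i)\|\le6d\gamma$. Since $m$ has $q^2d$ coordinates, (6) gives $\|Q-f_i\|_1\le12qd^{3/2}\gamma$.

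Let $\mathcal H(g')$ consist of all models with components from this collection and priors from a $\gamma$-net of the simplex in $L_1$, of size at most $(3/\gamma)^K$. The list has the stated size. Classes with $\eta_i<\gamma$ contribute at most $2K\gamma$ to the approximation error. The total error is at most $\gamma+2K\gamma+12qd^{3/2}\gamma\le15Kqd^2\gamma$. □

Set $\gamma=1/(16Kq^2d^2l)$ and $\delta=\gamma^{11K}$.

**Algorithm 2. Theoretical procedure for tree-augmented problems**

LEARNING TASK:

- **Stage 1.** Take a $\delta/(6l)$-net of the models in $L_1$. Using $\mathcal U$, apply the minimum distance estimate to their marginals. Let $g'$ be the selected model, and form $\mathcal H(g')$.
- **Stage 2.** Using $\mathcal L$, apply the minimum distance estimate to $\mathcal H(g')$. Let $\hat g$ be the selected model.

CLASSIFICATION TASK:

- **Stage 3.** Apply the Bayes decision rule of $\hat g$.

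**Theorem 4. (Upper bound of the error for every tree)** *There is an absolute constant $C$ such that, if $u\ge(Kqdl)^{CK}$, then for every model on the known tree $T$, Algorithm 2 satisfies*

$$P_e(l,u)-e_B\le E\|\hat g-g\|_1\le CK^3q^2\sqrt{\frac{w(T)\log(2dl)}{l}}.$$

*Proof.* We may assume $l\ge Kq$, since the bound is otherwise trivial. Then $\log(1/\gamma)=O(\log(2dl))$.

By the first inequality in (6), discretising the priors and the rows of the tables gives a net for Stage 1 of logarithmic size $O(Kdq^2\log(dl/\delta))$. For $C$ large enough, (2) yields $E\|f'-f\|_1\le\delta/l$. Hence $\|f'-f\|_1\le\delta$ with probability at least $1-1/l$.

On that event, Lemma 7 provides a member of $\mathcal H(g')$ within $1/l$ of $g$. The list is independent of $\mathcal L$, so a second application of (2) gives

$$E\|\hat g-g\|_1\le\frac5l+C\sqrt{\frac{K^6q^4w\log(2dl)}{l}}.$$

Together with (1), this proves the theorem. □

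**Corollary 2.** *Fix $K$ and $q$. Let $d\ge\max(K,8)$, and let $\epsilon$ be below a sufficiently small absolute constant. The least number $l^*$ of labels for which $\mathcal E_T(l^*,\infty)\le\epsilon$ satisfies*

$$c_0\,\frac{w(T)+\log d}{\epsilon^2}\ \le\ l^*\ \le\ C_{K,q}\,\frac{w(T)\log(d/\epsilon)}{\epsilon^2}.$$

*The upper bound is attained with a number of unlabelled examples polynomial in $d/\epsilon$. For binary features, $w(T)$ is the depth of $T$.*

*Proof.* Solve the bounds of Theorems 2 and 4 for $l$, using $w(T)\le d$. □

## 7 Remarks and open challenges

### 7.1 How large must the unlabelled sample be?

For naive Bayes in the range of Corollary 1, a polynomial sample is as good as an infinite one in the minimax sense. For trees with fixed $K$ and $q$, the same holds up to a logarithmic factor. Our exponents are large, and in Theorem 4 they grow with $K$. We do not know whether that growth is necessary. The proofs also use the marginal to high precision, so they give no guarantee under a constant amount of misspecification.

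### 7.2 Which structures save labels?

The answer depends on both the shape of the tree and the alphabet. On a chain, unlabelled data do not improve on a linear number of labels in the worst case. On a tree of bounded depth, with $K$ and $q$ fixed, they reduce it to a logarithmic number. Table 1 gives intermediate powers of $d$.

Because zeros are allowed, Theorem 4 also applies to other Bayesian networks. Suppose that the moral graph has a known tree decomposition with $h$ levels and at most $k$ features per bag. The bags form a tree model with $q^k$ values, in which zero entries enforce agreement between neighbouring bags. Here $w\le q^{kh}$, so $O(\log(d/\epsilon)/\epsilon^2)$ labels suffice when $K,q,k$ and $h$ are fixed. A matching parameter for general networks remains open, as does the case of an unknown tree.

### 7.3 Can the labels be used efficiently?

For naive Bayes they can. A logarithmic number of labels makes the running time polynomial in $K$, which is not known to be possible even for learning the marginal alone from unlabelled data [12] [13]. It remains open whether the term $K^2(K+q)$ in Theorem 3 can be made nearly linear in $K$. Algorithm 2 is an exhaustive procedure, and we do not have an efficient version of it.

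## 8 Summary

For correctly specified tree-augmented classifiers with a known tree and fixed $K$ and $q$, the worst-case number of labels is determined, up to a logarithmic factor, by the largest subtree with at most $q-1$ children per feature. No identifiability, separation or positivity condition is needed. For naive Bayes, a spectral stage followed by a change-point likelihood fit learns every model in polynomial time from a number of labels logarithmic in $d$. That number is optimal up to an absolute constant when $\log d\ge K(K+q)$.

## References

[1] V. Castelli and T. Cover, "On the exponential value of labeled samples," *Pattern Recognition Letters*, vol. 16, 1995.

[2] V. Castelli and T. Cover, "The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter," *IEEE Transactions on Information Theory*, vol. 42, 1996.

[3] J. Ortigosa-Hernández, I. Inza, and J. A. Lozano, "On the optimal usage of labelled examples in semi-supervised multi-class classification problems," University of the Basque Country, Tech. Rep. EHU-KZAA-TR-2015/01, 2015.

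[4] K. Nigam, A. McCallum, S. Thrun, and T. Mitchell, "Text classification from labeled and unlabeled documents using EM," *Machine Learning*, vol. 39, 2000.

[5] N. Friedman, D. Geiger, and M. Goldszmidt, "Bayesian network classifiers," *Machine Learning*, vol. 29, 1997.

[6] I. Cohen, F. G. Cozman, N. Sebe, M. C. Cirelo, and T. S. Huang, "Semisupervised learning of classifiers: Theory, algorithms and their application to human-computer interaction," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 26, 2004.

[7] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] C. Dan, L. Leqi, B. Aragam, P. Ravikumar, and E. P. Xing, "The sample complexity of semi-supervised learning with nonparametric mixture models," in *NeurIPS*, 2018.

[9] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Annals of Statistics*, vol. 37, 2009.

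[10] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman, "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity," arXiv:2309.13993, 2023.

[11] A. Anandkumar, D. Hsu, F. Huang, and S. M. Kakade, "Learning high-dimensional mixtures of graphical models," arXiv:1203.0697, 2012.

[12] J. Feldman, R. O'Donnell, and R. Servedio, "Learning mixtures of product distributions over discrete domains," *SIAM Journal on Computing*, vol. 37, 2008.

[13] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," in *STOC*, 2019.

[14] Z. Chen, S. Compton, D. Kane, and J. Li, "High-accuracy list-decodable mean estimation," arXiv:2511.17822, 2025.

[15] M.-F. Balcan and A. Blum, "A discriminative model for semi-supervised learning," *Journal of the ACM*, vol. 57, 2010.

[16] A. Y. Ng and M. I. Jordan, "On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes," in *NIPS*, 2001.

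[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NIPS*, 2011.

[18] S. van de Geer, *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[19] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, 1999.
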